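# EXACT DESIGNS AND A LOWER BOUND FOR THE EQUIVALENT KERNEL OF LEAST SQUARES SPLINE REGRESSION

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classification.* Primary 62G08; secondary 41A15, 62K05, 65D32.

*Key words and phrases.* Nonparametric regression, spline projection kernel, equal weight quadrature, Farey fractions.

## Abstract

Huang and Studden showed that, for $n$ uniformly spaced observations and knots at the multiples of $h=1/k$, the weight function of the least squares cubic spline is a spline projection kernel up to a relative error $O(1/nh)$. We determine how far this can be improved when the design points may be chosen freely, but must be chosen before $k$. For any design density bounded away from zero and infinity, there is a design for which the two kernels are identical for every $k\le c\sqrt n$, and for which the error is $O((nh)^{-4})$ for every $k\le cn$. Conversely, for every design, the largest error on a fixed subinterval is at least $c(nh)^{-4}$ for all but $O(\sqrt n)$ of the values $k\le n$. The same holds for splines of any even order $r$, with $r$ in place of 4. For odd orders the lower bound holds only in a weaker form. For linear splines and the uniform density, the longest possible range of exactness ends at $k\sim\sqrt{n/2}$.

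## 1. Introduction

Suppose that a curve $g$ on $[0,1]$ is observed with noise,

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

the errors being uncorrelated with mean zero and variance $\sigma^2$. Fit by least squares a spline of order $r$ (degree $r-1$) with knots at the multiples of $h=1/k$. The fit has the form

$$\hat g_k(s)=\frac1n\sum_{i=1}^nK_h^{LSS}(s,t_i)Y_i. \tag{1.2}$$

Parker and Rice (1985) asked for a description of this weight function like the one Silverman (1984) had found for smoothing splines. Huang and Studden (1992) answered by comparing it with the kernel $K_h^I$ of the $L_2[0,1]$ projection onto the same splines. For cubic splines, uniformly spaced points and $nh\to\infty$, their Theorem 3.2 and Proposition A.2 state that

$$\sup_{s,t}\;h\,|K_h^{LSS}(s,t)-K_h^I(s,t)|=O\left(\frac1{nh}\right). \tag{1.3}$$

Later work has mostly widened the setting. Zhou, Shen and Wolfe (1998) obtained the local bias and variance for unequal knots and general design densities, and Huang (2003) weakened their conditions. Schwarz and Krivobokova (2016) derived equivalent kernels of every order by Fourier methods, for equidistant knots and observations, in the periodic case or away from the boundary. For such designs the Euler–Maclaurin formula suggests an interior error of order $(nh)^{-r}$, and we do not regard that order as new. We know of no earlier lower bound that applies to all designs.

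Our purpose is to find how small the left side of (1.3) can be made. For a single $k$, making it zero is a problem of quadrature. But $k$ is normally selected after the data are collected, so one design has to serve many spline spaces, and these spaces are not nested. The answer changes abruptly when $k$ is of order $\sqrt n$. A single design can make the error exactly zero for all $k\le c\sqrt n$, and of order $(nh)^{-r}$, boundary included, for all $k\le cn$. For even $r$, no design can push the error below a small multiple of $(nh)^{-r}$ for more than $O(\sqrt n)$ values of $k\le n$, even on an interior subinterval. The exact range amply covers the order $n^{1/(2r+1)}$ of the optimal number of knots (Agarwal and Studden, 1980).

The idea of matching the moments of a design to those of a reference measure goes back to Box and Draper (1959). Equal weight rules that do so exist in great generality (Seymour and Zaslavsky, 1984), and our construction uses the quantitative criterion of Kane (2015). Weighted rules for splines were studied by Micchelli and Pinkus (1977), and for products of splines on one mesh by Hughes, Reali and Sangalli (2010).

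The lower bound needs a different tool, since counting equations says nothing about approximate equality. We show that a point mass is a finite sum of derivatives, of order at most $r$, of products of B-splines. Divided differences with respect to $k$ then turn the accuracy of several neighboring kernels into information about the design on a scale finer than $1/n$, which leads to a contradiction. This step requires $r$ to be even, and the conclusion is false when $r$ is odd.

Section 2 contains two facts about products of splines. The main results are stated in section 3. Section 4 treats the number of observations needed for exactness, and section 5 has some remarks. The theorems are proved in the appendices.

## 2. Products of splines

Throughout, $r\ge2$. Let $N$ be the B-spline with knots $0,1,\dots,r$, normalized so that its integer translates add to one. Let $S_k$ be the space of splines of order $r$ on $[0,1]$ with simple knots $j/k$. It has the basis

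$$N_a(t)=N(kt-a),\qquad a=1-r,\dots,k-1. \tag{2.1}$$

The knots of $S_1,\dots,S_Q$ are the Farey fractions of order $Q$. They divide $[0,1]$ into

$$F(Q)=\sum_{k\le Q}\varphi(k)\sim\frac{3Q^2}{\pi^2}$$

intervals, where $\varphi$ is Euler's function. For $Q\ge2$ the shortest interval has length $1/(Q(Q-1))$.

**Lemma 2.1.** The products $uv$, with $u,v\in S_k$ for a common $k\le Q$, span the space $T_Q$ of $C^{r-2}$ functions that are polynomials of degree at most $2r-2$ on each Farey interval. Its dimension is $rF(Q)+r-1$.

*Proof.* Every such product lies in $T_Q$. A basis of $T_Q$ consists of $t^i$ for $0\le i\le2r-2$, together with $(t-\xi)^i(t-\xi)_+^{r-1}$ for $0\le i\le r-1$ and each interior Farey fraction $\xi$. Each of these is such a product. □

For lower bounds we need a local statement. Let $\mathcal P$ be the space of finite linear combinations of the functions $N(x-a)N(x-b)$ on the real line, with $a,b$ integers. It contains $Nv$ for every spline $v$ of order $r$ with integer knots.

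**Proposition 2.1.** If $r$ is even, there are $\phi_0,\dots,\phi_r\in\mathcal P$ such that, as distributions,

$$\phi_0+\phi_1'+\dots+\phi_r^{(r)}=\delta_0. \tag{2.2}$$

*Proof.* We use a reduction that is familiar in the study of integer translates; see Jia and Micchelli (1993). We allow complex coefficients and take real parts at the end.

Let $\mathcal M$ be the span of the integer translates of the $2r$ distributions $\delta_0$ and $x^i1_{(0,1)}(x)$, $0\le i\le2r-2$. Let $W$ be the span of all $\phi^{(i)}$ with $\phi\in\mathcal P$ and $0\le i\le r$. Since $\mathcal P\subset C^{r-2}$, we have $W\subset\mathcal M$. It suffices to prove that $W=\mathcal M$.

Let $z$ act by $u\mapsto u(\cdot-1)$. Then $\mathcal M$ is a finitely generated module over $\mathbb C[z,z^{-1}]$, and $W$ is a submodule. Suppose that $W\ne\mathcal M$. Then $W$ lies in a maximal submodule, whose quotient is annihilated by $z-e^{-\zeta}$ for some complex $\zeta$. Hence the image of $W$ in $\mathcal M/(z-e^{-\zeta})\mathcal M$ is a proper subspace, and has dimension less than $2r$. Put

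$$\hat u(\zeta)=\int u(x)e^{-\zeta x}dx,\qquad \zeta_m=\zeta+2\pi\mathrm im,\qquad Zu=(\hat u(\zeta_m))_{m\in\mathbb Z}.$$

The map $Z$ vanishes on $(z-e^{-\zeta})\mathcal M$, so $\dim Z(W)<2r$. We contradict this, using that $\hat N(\zeta)=(1-e^{-\zeta})^r\zeta^{-r}$ and that differentiation multiplies $Zu$ by $(\zeta_m)$.

Suppose first that $e^{-\zeta}\ne1$. For $0\le l\le r-1$ the function $x^lN(x)$ lies in $\mathcal P$, and its transform is $(-1)^l\hat N^{(l)}$. At $\zeta_m$ this is a combination of $\zeta_m^{-r},\dots,\zeta_m^{-r-l}$. The coefficients do not depend on $m$, and the last one is nonzero. So $Z(\mathcal P)$ contains $(\zeta_m^{-p})$ for $r\le p\le2r-1$, and $Z(W)$ contains it for $0\le p\le2r-1$. These $2r$ sequences are independent.

In the remaining case we may take $\zeta=0$, so that $Zu$ is the sequence of Fourier coefficients of $\sum_ju(x-j)$. Here $ZN$ is the indicator of $m=0$. For small $\eta$ put

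$$v_\eta(x)=\sum_je^{\eta j}N(x-j),\qquad u_\eta=\frac{Nv_\eta}{\hat N(\eta)\hat N(-\eta)}.$$

The function $u_\eta$ is analytic in $\eta$ and takes values in a finite dimensional subspace of $\mathcal P$. Its Taylor coefficients therefore lie in $\mathcal P$. The periodization of $Nv_\eta$ is $v_\eta v_{-\eta}$, and Poisson's formula gives

$$v_\eta(x)=e^{\eta x}\hat N(\eta)\Big[1+\eta^r\sum_{m\ne0}(\zeta_m+\eta)^{-r}e^{\zeta_mx}\Big].$$

Thus, for $m\ne0$,

$$(Zu_\eta)_m=\eta^r(\zeta_m+\eta)^{-r}+(-\eta)^r(\zeta_m-\eta)^{-r}+O(\eta^{2r}).$$

For even $p$ with $r\le p<2r$, the coefficient of $\eta^p$ is $2\binom{-r}{p-r}\zeta_m^{-p}$. Because $r$ is even, we may use both $p=r$ and $p=2r-2$. Differentiating up to $r$ times gives elements of $Z(W)$ equal to $\zeta_m^{-p}$ on $m\ne0$, for each $p=0,\dots,2r-2$. With $ZN$ these are again $2r$ independent sequences. □

## 3. The best possible accuracy of the equivalent kernel

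We use the following assumptions and notation.

(3.1) The design density $f$ is a measurable probability density on $[0,1]$ with $0<f_0\le f\le f_1$. We write $d\lambda=f\,dt$. Huang and Studden's theorems concern $f=1$.

(3.2) A design is any list of $n$ points of $[0,1]$, repetitions being allowed. Its empirical distribution is $\mu$, and $\nu=\mu-\lambda$.

(3.3) For the basis (2.1), let $M_{ab}=\int N_aN_b\,d\lambda$ and $M(n)_{ab}=\int N_aN_b\,d\mu$. With $h=1/k$,

$$K_h^I(s,t)=\sum_{a,b}N_a(s)(M^{-1})_{ab}N_b(t),\qquad K_h^{LSS}(s,t)=\sum_{a,b}N_a(s)(M(n)^{-1})_{ab}N_b(t).$$

(3.4) For a closed interval $J\subset[0,1]$ of positive length,

$$\Delta_k(J)=\sup_{s,t\in J}h\,|K_h^{LSS}(s,t)-K_h^I(s,t)|,\qquad \Delta_k=\Delta_k([0,1]).$$

We set $\Delta_k(J)=\infty$ if $M(n)$ is singular. The design is *exact* for $k$ if $\Delta_k=0$, that is, if $M(n)=M$.

Unless stated otherwise, constants are positive and depend only on $r,f_0,f_1$, and on $J$ and $\alpha$ where these occur. The values of $c$ and $C$ may change from line to line.

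**Theorem 3.1.** There is a constant $A\ge1$ with the following property. Let $\mathcal K$ be a nonempty set of positive integers such that $\operatorname{lcm}(k,l)\le n/A$ for all $k,l\in\mathcal K$. Then there is a design of $n$ distinct points for which

$$\Delta_k=0\quad\text{for all }k\in\mathcal K,\qquad \Delta_k\le C\left(\frac kn\right)^r\quad\text{for all }k\le cn.$$

In particular, if $n\ge A$, one may take $\mathcal K=\{k:k\le\sqrt{n/A}\}$.

For cubic splines, this replaces the right side of (1.3) by zero up to $\sqrt{n/A}$, and by $O((nh)^{-4})$ from there on. The next theorem shows that neither the exponent nor the order of the number of exact cases can be improved.

**Theorem 3.2.** Let $r$ be even, let $J$ be as in (3.4), and let $0<\alpha<1/2$. There are constants $c_0$ and $C$ such that, for every $n$, every design and every $Q\ge\sqrt n$,

$$\#\Big\{k:\ Q\le k\le n,\ \ \Delta_k(J)\le c_0\Big(\frac kn\Big)^r\Big\}\le C\,\frac nQ\Big(\frac{Q^2}n\Big)^{\alpha}. \tag{3.5}$$

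In particular, $\Delta_k(J)>c_0(k/n)^r$ for all but $O(\sqrt n)$ of the integers $k\le n$.

The factor $n/Q$ in (3.5) is necessary. Let $m=\lfloor n/(6AQ)\rfloor\ge1$ and $e=\lceil Q/m\rceil$, and take $\mathcal K=\{e,2e,\dots,2me\}$. Its least common multiples are at most $4m^2e\le4m(Q+m)\le n/A$, because $m\le Q/6$. Theorem 3.1 then gives a design that is exact for more than $m$ values $k\ge Q$.

If the boundary is included, a weaker lower bound holds for all orders.

**Theorem 3.3.** Let $r\ge2$. There are constants $c_0$ and $C$ such that, for every design and every integer $Q$ with $C\sqrt n\le Q\le n/2$, at least half of the integers $k\in[Q,2Q)$ satisfy $\Delta_k>c_0(k/n)^r$.

Finally we return to uniformly spaced points, which show why parity matters.

**Theorem 3.4.** Let $f=1$, $t_i=(i-\frac12)/n$ and $J\subset(0,1)$. For $k\le cn$,

$$\Delta_k(J)\le C\left(\frac kn\right)^r+Ce^{-ck}.$$

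If $r$ is odd, the first term may be multiplied by $\operatorname{dist}(n/k,\mathbb Z)+k/n$.

Suppose that $r$ is odd and that $c_0>0$ is given. Fix a large integer $m$. For large $n$, every $k$ with $m\le n/k\le m+1/m$ then has $\Delta_k(J)\le c_0(k/n)^r$. The number of these $k$ is proportional to $n$, so Theorem 3.2 fails for every odd $r\ge3$.

Theorems 3.1 and 3.4 are proved in Appendix A, and Theorems 3.2 and 3.3 in Appendix B.

## 4. The number of observations needed for exactness

We now consider the constant in the square root law. By Lemma 2.1, a design is exact for all $k\le Q$ if and only if $\mu$ and $\lambda$ agree on $T_Q$.

First allow $\mu$ to be any probability measure with finite support. This corresponds to weighted least squares, and we call such a measure a weighted design. Classical moment theory then gives a complete answer.

**Theorem 4.1.** The least number of support points of a weighted design that is exact for all $k\le Q$ is

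$$\left\lceil\frac{rF(Q)+r-1}2\right\rceil.$$

For cubic splines this is $2F(Q)+2\sim6Q^2/\pi^2$.

Ordinary least squares needs more points. Equal weights force the points to be spread according to $f$, so their number is governed by the shortest Farey intervals instead of the average ones. Let $n_r(Q)$ be the least size of a design, in the sense of (3.2), that is exact for all $k\le Q$.

**Theorem 4.2.** Let $f=1$.

(a) There is an absolute constant $C_0$ such that, for every $r\ge2$,

$$\frac r2\le\liminf_{Q\to\infty}\frac{n_r(Q)}{Q^2}\le\limsup_{Q\to\infty}\frac{n_r(Q)}{Q^2}\le C_0r.$$

(b) For $r=2$ and $Q\ge2$, a design that is exact for all $k\le Q$ exists for every $n\ge2Q(Q-1)$. Moreover $n_2(Q)\sim2Q^2$ as $Q\to\infty$.

For the uniform density, equal weights therefore cost an asymptotic factor of at least $\pi^2/3$. For linear splines the factor is exactly $2\pi^2/3$. The proofs are in Appendix C.

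## 5. Some remarks

1. *Exact variances.* For the design of Theorem 3.1 and $k\in\mathcal K$, the least squares spline is the kernel estimator $n^{-1}\sum_iK_h^I(s,t_i)Y_i$. The construction also integrates exactly the products of splines from two different spaces $S_k,S_l$ with $k,l\in\mathcal K$. Hence
$$\operatorname{Cov}(\hat g_k(s),\hat g_l(t))=\frac{\sigma^2}n\int_0^1K^I_{1/k}(s,x)K^I_{1/l}(t,x)f(x)\,dx.$$
In particular $\operatorname{Var}\hat g_k(s)=\sigma^2K_h^I(s,s)/n$ on all of $[0,1]$, with no remainder.

2. *The discreteness of the smoothing parameter.* Parker and Rice (1985) observed that the smoothness of a least squares spline cannot be tuned continuously. This is what makes Theorem 3.1 possible. If a design is exact for two spline spaces, having knots $\xi$ and $\xi'>\xi$ respectively, then it integrates $(t-\xi)_+^{r-1}(\xi'-t)_+^{r-1}$ exactly. It must therefore have a point between $\xi$ and $\xi'$. If $h<1$ is allowed to be real, a design can thus be exact for only finitely many $h$.

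3. *The kernel on the real line.* For $f=1$, Huang and Studden also compare $K_h^{LSS}$ with the projection kernel $K_h^R$ of the whole line. The proof of Theorem 3.2 uses only that $K_h^I$ reproduces splines supported in $J$. For $J\subset(0,1)$ it applies unchanged to $K_h^R$.

4. *What remains open.* The lower bounds concern a supremum over an interval, and are not asserted at each fixed point. For weighted designs we have settled exactness, but not the analogue of Theorem 3.2. We do not know whether $n_r(Q)/Q^2$ converges when $r\ge3$. The designs of Theorem 3.1 come from a fixed point theorem; only the design in Theorem 4.2(b) is obtained by an elementary construction.

## Appendix A.

Here we prove Theorems 3.1 and 3.4. The first lemma is Kane's (2015) criterion, specialized to an interval. We include a short proof.

**Lemma A.1.** Let $V$ be a finite dimensional space of Lipschitz functions on $[0,1]$ that contains the constants. Suppose that $\int_0^1|\psi'|\,dt<2n\int\psi\,d\lambda$ for every nonzero $\psi\ge0$ in $V$. Then there is a design of $n$ distinct points with $\int\phi\,d\nu=0$ for all $\phi\in V$.

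*Proof.* Give $V_0=\{\phi\in V:\int\phi\,d\lambda=0\}$ an inner product. For $\phi\in V_0$ and $\kappa>0$, let $w_\phi$ be the probability density proportional to $e^{\kappa\phi}$, and let $t_i(\phi)$ be its quantile of level $(i-\frac12)/n$. These points are distinct and depend continuously on $\phi$. Their empirical distribution function is within $1/(2n)$ of that of $w_\phi$, so

$$\frac1n\sum_i\phi(t_i(\phi))\ge\int\phi w_\phi\,dt-\frac1{2n}\int|\phi'|\,dt. \tag{A.1}$$

As $\kappa\to\infty$, the first term on the right increases to $\max\phi$. By Dini's theorem the convergence is uniform on the unit sphere of $V_0$. The hypothesis, applied to $\psi=\max\phi-\phi$, gives $\max\phi>(2n)^{-1}\int|\phi'|$ on that sphere. So (A.1) is positive there for some $\kappa$.

Define $G:V_0\to V_0$ by $\langle G(\phi),\chi\rangle=n^{-1}\sum_i\chi(t_i(\phi))$. This map is continuous, and $\langle G(\phi),\phi\rangle>0$ on the sphere. By Brouwer's theorem it has a zero, which gives the design. □

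On each knot interval the $r$ nonzero B-splines are independent polynomials. Summing over the intervals shows that

$$\text{the eigenvalues of } kM \text{ lie in } [c,C]. \tag{A.2}$$

*Proof of Theorem 3.1.* Two distinct fractions with denominators $k,l\in\mathcal K$ differ by at least $1/\operatorname{lcm}(k,l)\ge A/n$. We can therefore refine the set of all these fractions to a partition of $[0,1]$ into cells with lengths in $[A/n,2A/n]$. Let $V$ consist of the continuous functions that are polynomials of degree at most $2r-2$ on each cell.

For such a polynomial $p$ and any interval $I$, we have $\int_I|p'|\le C_r|I|^{-1}\int_I|p|$. So Lemma A.1 applies if $A=\max(1,C_r/f_0)$. The space $V$ contains $uv$ whenever $u\in S_k$, $v\in S_l$ and $k,l\in\mathcal K$. The resulting design is therefore exact for every $k\in\mathcal K$.

Each closed cell has $\mu$-mass at most $C/n$, since its indicator lies below the sum of two hat functions in $V$. Now let $k$ be arbitrary, and let $\phi=N_aN_b$. Let $\tilde\phi\in V$ interpolate $\phi$ at $2r-1$ equally spaced points of each cell, including the ends. Then $\tilde\phi=\phi$ except on at most $r+1$ cells that contain a knot of $N_a$. On those cells $|\phi-\tilde\phi|\le C(k/n)^{r-1}$ by Taylor's theorem, because $\phi^{(r-2)}$ has Lipschitz constant at most $Ck^{r-1}$. Hence

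$$|M(n)_{ab}-M_{ab}|=\Big|\int(\phi-\tilde\phi)\,d\nu\Big|\le\frac Ck\Big(\frac kn\Big)^r.$$

The matrices are banded, so the same bound holds for the spectral norm of $M(n)-M$. By (A.2), if $k\le cn$ then $M(n)$ is invertible and $\|M(n)^{-1}-M^{-1}\|\le Ck(k/n)^r$. Since $\sum_aN_a(s)^2\le1$, the bound on $\Delta_k$ follows. □

*Proof of Theorem 3.4.* Each product $N_aN_b$ has total variation at most $C$, so all entries of $M(n)-M$ are $O(1/n)$. For $k\le cn$, statement (A.2) thus holds for $M(n)$ too. A positive definite band matrix with spectrum in $[c,C]$ has an inverse whose entries decay geometrically, with constants depending only on $c$, $C$ and the bandwidth (Demko, Moss and Smith, 1984). So the $(a,b)$ entries of $M^{-1}$ and $M(n)^{-1}$ are at most $Cke^{-c|a-b|}$ in absolute value.

Let $N(kt-a)$ and $N(kt-b)$ be supported in $[0,1]$, and let $\phi$ be their product. Put $b_p(t)=n^{-p}B_p(\{nt-\frac12\})/p!$, where $B_p$ is the Bernoulli polynomial. Then $\nu=-b_r^{(r)}$ on $[0,1]$, and $b_{r+1}'=b_r$. Integrate by parts $r$ times, and once more in the absolutely continuous part. This gives

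$$\int\phi\,d\nu=\pm\sum_j\gamma_jb_r(j/k)+O(k^rn^{-r-1}),$$

where $\gamma_j=O(k^{r-1})$ is the jump of $\phi^{(r-1)}$ at $j/k$. At most $r+1$ of the jumps are nonzero, so this entry is $O(k^{-1}(k/n)^r)$. If $r$ is odd, integration by parts also gives

$$\sum_j\gamma_j=\int N_a\,dN_b^{(r-1)}+\int N_b\,dN_a^{(r-1)}=0.$$

The values of $b_r$ at neighboring knots differ by $O(n^{-r}\operatorname{dist}(n/k,\mathbb Z))$. So the bound on the entry gains the factor $\operatorname{dist}(n/k,\mathbb Z)+k/n$.

Now use $M(n)^{-1}-M^{-1}=M(n)^{-1}(M-M(n))M^{-1}$. The entries just estimated give the first term in the theorem. The remaining entries belong to the ends of $[0,1]$, and contribute $O(e^{-ck})$ to $\Delta_k(J)$. □

## Appendix B.

Here we prove the lower bounds. The first step passes from the kernels back to the Gram matrices, using only values in $J$.

**Lemma B.1.** There is a constant $c_1$ such that the following holds when $\Delta_k(J)\le c_1$. If every $N_b$ with $|b-a|<r$ vanishes on $[0,1]\setminus J$, then

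$$\int N_a\,d\mu\le\frac Ck,\qquad\Big|\int N_aN_b\,d\nu\Big|\le\frac{C\Delta_k(J)}k\quad\text{for all }b.$$

*Proof.* For $u,v\in S_k$, the reproducing properties of the two kernels give

$$\int uv\,d\nu=\iint u(s)\,[K_h^I(s,t)-K_h^{LSS}(s,t)]\,v(t)\,d\mu(s)\,d\lambda(t).$$

Hence $|\int N_aN_b\,d\nu|\le C\Delta_k(J)\int N_a\,d\mu$ for $|b-a|<r$. For other $b$ the product is zero. Summing over $b$ gives

$$\int N_a\,d\mu\le\int N_a\,d\lambda+C\Delta_k(J)\int N_a\,d\mu.$$

For small $c_1$ this proves the first assertion, and then the second follows. □

Call an integer $k\le n$ *exceptional* if $\Delta_k(J)\le c_0(k/n)^r$. Fix a rational point $x_0$ in the interior of $J$, with denominator $q$. For $0<\beta<1$, a *$\beta$-cluster* is a set of integers $k_0<k_1<\dots<k_{r+2}$, all congruent modulo $q$, such that

$$k_{i+1}-k_i\ge\beta D\quad\text{for all }i,\qquad\text{where } D=k_{r+2}-k_0.$$

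**Proposition B.1.** Let $r$ be even and $0<\beta<1$. For all sufficiently small $\theta>0$, depending only on $\beta,r,f_0,f_1$ and $J$, the following holds with $c_0=\theta(\beta\theta)^r$. No $\beta$-cluster with $D\le\theta^2k_0^2/(2n)$ consists of exceptional integers.

*Proof.* Suppose that there is such a cluster. Take the functions $\phi_l$ of Proposition 2.1, and an integer $L$ such that they vanish outside $[-L,L]$. Constants implied by $O(\cdot)$ below do not depend on $\theta$ or $\beta$.

*Step 1: choice of location.* Put $X=\theta k_0^2/(nD)$, so that $X\ge2/\theta$. Choose a real $j\in[X/2,X]$ such that $j+k_0x_0$ is an integer. Then every $j+k_ix_0$ is an integer. Put $\tau_i=j(k_i-k_0)/k_0$ and $\tau=\tau_{r+2}$. Since $k_0\le n$ and $D\ge1$, we have $k_{r+2}\le2k_0$ and

$$\frac1\theta\le j\le\theta k_0,\qquad\frac{\theta k_0}{2n}\le\tau\le\frac{\theta k_0}n\le\theta,\qquad\tau_{i+1}-\tau_i\ge\beta\tau. \tag{B.1}$$

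Introduce the variables $y=k_0(t-x_0)-j$ and $\omega=1+y/j$. Then

$$y+\tau_i\omega=k_it-(j+k_ix_0). \tag{B.2}$$

For a function $G$ of $y$, write $\mu[G]=k_0\int G\,d\mu$, and define $\lambda[G]$ and $\nu[G]$ in the same way. On this scale each design point has mass $k_0/n$, and $\lambda$ has a density between $f_0$ and $f_1$ with respect to $dy$.

Let $a$ be an integer with $|a|\le L$. For $0\le s\le\tau$, the function $\phi_l(y+s\omega-a)$ vanishes unless $|y|\le2L+1$. We restrict $y$ to that range, on which $\omega=1+O(\theta)$.

By (B.2), $\phi_l(y+\tau_i\omega-a)$ is a combination, with fixed coefficients, of products of B-splines from $S_{k_i}$. These B-splines and their neighbors are supported where $k_i(t-x_0)=j+O(1)$. For small $\theta$, that region lies in $[x_0,x_0+2\theta]\subset J$. The same is true of the B-splines of $S_{k_0}$ that meet our range of $y$. Lemma B.1 therefore shows that the range has mass $O(1)$ under $\mu[\cdot]$, and that

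$$\nu[\phi_l(y+\tau_i\omega-a)]=O\big(c_0(k_0/n)^r\big). \tag{B.3}$$

*Step 2: divided differences.* Choose any $r+1$ of the numbers $\tau_i$, and call them $s_0<\dots<s_r$. Define

$$G_a(y)=\sum_{l=0}^rl!\,[s_0,\dots,s_l]\,\phi_l(y+s\omega-a),$$

where the divided differences act on $s$. By (B.1) and (B.3),

$$\nu[G_a]=O\big(c_0(k_0/n)^r(\beta\tau)^{-r}\big)=O(\theta). \tag{B.4}$$

Peano's formula states that $l!\,[s_0,\dots,s_l]\,u=\int u^{(l)}(s)H_l(s)\,ds$. Here $H_l$ is the B-spline with knots $s_0,\dots,s_l$ and integral one, and $H_0$ is the unit mass at $s_0$. Since $H_r$ is continuous, the formula with $l=r$ remains valid when $u^{(r)}$ has point masses.

Let $w_l$ be the piecewise polynomial part of $\phi_l^{(l)}$. By (2.2), we have $\phi_r^{(r)}=\delta_0+w_r$, and $\sum_lw_l=0$ away from the integers. For an integer $b$ put $z_b(y)=(b-y)/\omega$. This is the value of $s$ at which $y+s\omega=b$. We obtain

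$$G_a(y)=\omega^{r-1}H_r(z_a(y))+R_a(y),\qquad R_a(y)=\sum_{l=0}^r\omega^l\int w_l(y+s\omega-a)H_l(s)\,ds. \tag{B.5}$$

Clearly $R_a=O(1)$. Since $dz_a/dy=-1+O(\theta)$, we also have, for small $\theta$,

$$f_0/2\le\lambda[\omega^{r-1}H_r(z_a)]\le2f_1. \tag{B.6}$$

*Step 3: the design avoids the inner knots.* Let

$$U=\{y:\ \tau_1\le z_b(y)\le\tau_{r+1}\text{ for some integer }b\text{ with }|b|\le L\}.$$

This set has Lebesgue measure $O(\theta)$. Apply Step 2 with $(s_0,\dots,s_r)=(\tau_0,\dots,\tau_{r-1},\tau_{r+2})$. By (B.4)–(B.6),

$$\mu[\omega^{r-1}H_r(z_a)]=O(1)\qquad\text{for every integer } a \text{ with } |a|\le L. \tag{B.7}$$

A B-spline is positive inside its support. By scaling and compactness, there is a $c_\beta>0$, depending only on $\beta$ and $r$, such that $H_r\ge c_\beta/\tau$ on $[\tau_1,\tau_{r+1}]$. A single design point in $U$ would thus contribute at least

$$\frac{k_0}n\cdot\frac{c_\beta}{2\tau}\ge\frac{c_\beta}{2\theta}$$

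to one of the quantities (B.7). For small $\theta$ this is impossible, so $U$ contains no design point.

*Step 4: the contradiction.* Apply Step 2 again, now with $a=0$ and $(s_0,\dots,s_r)=(\tau_1,\dots,\tau_{r+1})$. Let $y\notin U$. The first term of (B.5) is then zero. Also, as $s$ runs over $[s_0,s_r]$, the point $y+s\omega$ covers an interval of length $O(\theta)$ that contains no break point of any $w_l$. On that interval the $w_l$ are polynomials with sum zero. Hence $R_0(y)=O(\theta)$.

By Step 3 it follows that $\mu[G_0]=O(\theta)$. On the other hand, $R_0$ is bounded and $U$ has measure $O(\theta)$, so (B.6) gives $\lambda[G_0]\ge f_0/2-O(\theta)$. For small $\theta$ this contradicts (B.4). □

*Proof of Theorem 3.2.* Choose an integer $P$ with $P^\alpha\ge2r+4$, and apply Proposition B.1 with $\beta=1/P$.

Consider a set $E$ of integers, all congruent modulo $q$, that contains no $\beta$-cluster. Divide any half-open interval into $P$ equal parts. If $E$ met $2r+5$ of the parts, then taking a point from every second one of these would give a $\beta$-cluster. So $E$ meets at most $2r+4$ parts. By induction, $E$ has at most $(2r+4)^l\le P^{\alpha l}$ points in a half-open interval of length $P^l$. It therefore has at most $C\max(1,w)^\alpha$ points in one of length $w$.

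We may assume that $Q\le n$. Divide $[Q,2Q)$ into at most $Cn/Q$ intervals of length at most $\theta^2Q^2/(2n)$. By Proposition B.1, the preceding bound applies to the exceptional integers in each interval and each residue class modulo $q$. Hence $[Q,2Q)$ contains at most $C(n/Q)(Q^2/n)^\alpha$ exceptional integers.

Replacing $Q$ by $2Q$ multiplies this bound by $2^{2\alpha-1}<1$. Summing over dyadic blocks proves (3.5). The last assertion follows on taking $Q=\sqrt n$. □

*Proof of Theorem 3.3.* Take $J=[0,1]$ and $c_0\le c_1$, and put $E(x)=\int(x-t)_+^{r-1}d\nu(t)$. On $[0,1]$ we have $(1/k-t)_+^{r-1}=(r-1)!\,k^{1-r}N_{1-r}(t)$. So Lemma B.1 gives $|E(1/k)|\le Cc_0n^{-r}$ for every exceptional $k$.

We may suppose that some $k\in[Q,2Q)$ is exceptional. The same lemma then shows that the design points divide $[0,1/Q]$ into at most $Cn/Q$ intervals. Inside each of them $E^{(r)}=-(r-1)!\,f$. Thus every divided difference of $E$ at $r+1$ points of such a closed interval has absolute value at least $f_0/r$.

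If those points are reciprocals of exceptional integers and are at least $\delta$ apart, the divided difference is at most $Cc_0(n\delta)^{-r}$ in absolute value. Hence $\delta\le Cc_0^{1/r}/n$. Reciprocals of distinct integers in $[Q,2Q)$ are at least $1/(4Q^2)$ apart. So each interval contains at most $C(1+c_0^{1/r}Q^2/n)$ reciprocals of exceptional integers from $[Q,2Q)$. In total there are at most $C(n/Q+c_0^{1/r}Q)$. This is at most $Q/2$ when $c_0$ is small and $Q/\sqrt n$ is large. □

## Appendix C.

We use three classical facts.

(i) The span of $D$ consecutive continuous B-splines is a weak Chebyshev space, that is, its elements have at most $D-1$ sign changes (Schumaker, 1981, Chapter 4).

(ii) Given $D-1$ interior points of an interval, a weak Chebyshev space of dimension $D$ has a nonzero element that is alternately nonnegative and nonpositive on the $D$ resulting subintervals. Also, a basis of such a space is a uniform limit of Chebyshev systems (Jones and Karlovitz, 1970).

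(iii) The integrals of a Chebyshev system of $D$ functions with respect to $\lambda$ are reproduced by a positive measure with at most $\lceil D/2\rceil$ atoms (Karlin and Studden, 1966, Chapter II).

**Lemma C.1.** Suppose that a weighted design agrees with $\lambda$ on $D$ consecutive continuous B-splines supported in a closed interval $I\subset[0,1]$. Then it has at least $D/2$ support points in $I$.

*Proof.* Suppose that it has $m<D/2$ support points there. Apply (ii) to $2m+1$ consecutive B-splines among those given, with $m$ pairs of points that converge to the support points. After normalizing and passing to a subsequence, we obtain a nonzero $\phi\ge0$ in their span that vanishes at every support point. Then $\int\phi\,d\mu=0<\int\phi\,d\lambda$, a contradiction. □

*Proof of Theorem 4.1.* The space $T_Q$ has a basis of $D=rF(Q)+r-1$ B-splines that are continuous on $[0,1]$. Lemma C.1 gives the lower bound.

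For the upper bound, approximate this basis by Chebyshev systems as in (ii), and apply (iii) to each system. Since $1\in T_Q$, the resulting measures have bounded total mass. A weak limit point has at most $\lceil D/2\rceil$ atoms and agrees with $\lambda$ on $T_Q$. □

*Proof of Theorem 4.2(a).* For the lower bound let $l=\lfloor\sqrt Q\rfloor$. Consider the B-splines of order $2r-1$ with $r$-fold knots at $1/Q,1/(Q-1),\dots,1/(Q-l)$. They belong to $T_Q$. Their sum $\psi$ lies between 0 and 1, and equals 1 on $I=[1/(Q-1),1/(Q-l+1)]$. Of these B-splines, $r(l-3)+1$ are supported in $I$. By Lemma C.1, an exact design satisfies

$$\frac{r(l-3)}2\le n\mu(I)\le n\int\psi\,dt\le\frac{nl}{Q(Q-l)}.$$

Hence $n\ge(r/2-o(1))Q^2$.

For the upper bound put $m=r-1$. A polynomial $p$ of degree at most $2m$ satisfies $\|p\|_\infty\le(2m+1)^2\|p\|_1$ on $[0,1]$, by its Legendre expansion. By Bernstein's growth inequality, $|p|\le7^{2m}\|p\|_\infty$ at complex points within distance 1 of $[0,1]$. Cauchy's estimate then gives

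$$\|p^{(m)}\|_1\le(C_1m)^m\|p\|_1$$

with an absolute constant $C_1$.

Let $\psi\in T_Q$. Choose a smooth function $\chi$ with values in $[0,1]$ that vanishes outside $(0,1)$, equals 1 on $[1/Q,1-1/Q]$, and has $\chi^{(i)}=O(Q^i)$. Every Farey interval has length at least $Q^{-2}$, and the two end intervals have length $1/Q$. Applying the polynomial inequality on the inner intervals, and Leibniz's rule on the end intervals, we get for large $Q$

$$\|(\chi\psi)^{(m)}\|_1\le(C_1mQ^2)^m\|\psi\|_1.$$

The $L_1$ form of Kolmogorov's inequality (Stein, 1957) states that $\|u'\|_1\le\frac\pi2\|u\|_1^{1-1/m}\|u^{(m)}\|_1^{1/m}$ on the real line. Apply it to $u=\chi\psi$, and add the contribution of the end intervals. This gives

$$\|\psi'\|_1\le\Big(\frac\pi2C_1mQ^2+O(Q)\Big)\|\psi\|_1.$$

Lemma A.1 with $V=T_Q$ completes the proof. □

*Proof of Theorem 4.2(b).* Now $T_Q$ consists of the continuous piecewise quadratics on the Farey intervals. Let $n\ge2Q(Q-1)$, and put

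$$e(\xi)=\lfloor n\xi+\tfrac12\rfloor-n\xi\in(-\tfrac12,\tfrac12].$$

For a Farey interval $[\xi,\xi']$ define

$$\rho=n(\xi'-\xi)\ge2,\qquad x=\frac\rho2+e(\xi'),\qquad y=\frac\rho2-e(\xi),\qquad m=x+y.$$

Then $m$ is an integer greater than $\rho-1$, so $m\ge2$. Also $x,y\ge(\rho-1)/2$. We claim that there are $u_1,\dots,u_m\in[0,1]$ with

$$\sum_iu_i=x,\qquad\sum_iu_i(1-u_i)=\frac\rho6. \tag{C.1}$$

The first equation defines a convex set. At a point of this set where all but one of the $u_i$ are 0 or 1, the second sum is at most $1/4<\rho/6$. At the point where all the $u_i$ are equal, it is $xy/(x+y)$, which increases with both $x$ and $y$. If $\rho\ge3$, this is at least $(\rho-1)/4\ge\rho/6$. If $2\le\rho\le3$, decrease $x$ and $y$, keeping both at least $(\rho-1)/2$, until their sum is 2. We get

$$\frac{xy}{x+y}\ge\frac{(\rho-1)(5-\rho)}8=\frac\rho6+\frac{(3\rho-5)(3-\rho)}{24}\ge\frac\rho6.$$

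The claim follows by continuity.

Place design points at $t_i=\xi+u_i(\xi'-\xi)$. By (C.1), every quadratic $\phi$ satisfies

$$\sum_{i=1}^m\phi(t_i)=n\int_\xi^{\xi'}\phi\,dt+e(\xi')\phi(\xi')-e(\xi)\phi(\xi).$$

Sum over all Farey intervals. For $\phi\in T_Q$ the last two terms telescope, and $e(0)=e(1)=0$. Taking $\phi=1$ shows that the design has $n$ points, and it is exact for all $k\le Q$.

For the converse, suppose that $n=n_2(Q)\le\kappa Q^2$ along a sequence $Q\to\infty$, where $3/2<\kappa<2$. By part (a), $n\to\infty$. Put $R=\lceil\sqrt{n/\kappa}\,\rceil\le Q$ and $l=\lfloor\sqrt R\rfloor$. The points $1/R,1/(R-1),\dots,1/(R-l)$ bound $l$ intervals $[\xi,\xi']$, and $\rho=n(\xi'-\xi)=\kappa+o(1)$ uniformly over them.

Exactness for $(t-\xi)_+(\xi'-t)_+$ gives the second equation of (C.1) for the design points inside such an interval. Since $\rho/6>1/4$ for large $Q$, there are at least two of them. Now take the piecewise linear function that equals 1 on the $l-2$ inner intervals and falls to zero across the two outer ones. It belongs to $T_Q$, so

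$$2(l-2)\le l(\kappa+o(1)).$$

This contradicts $\kappa<2$. □
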